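# The limits of low pricing complexity in deterministic budget-feasible clock auctions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Mechanism design; Budget-feasible; Clock auction; Pricing complexity; Lower bound

## Abstract

The TripleEagle auctions of Han, Zhang and Cui achieve constant approximation ratios for budget-feasible procurement while showing each seller a single price. We study how far this format can be pushed. Let $\lambda\approx3.146$ be the root of $\lambda=2+\ln\lambda$ that exceeds 1. We prove that no deterministic single-offer clock auction has a ratio below $\lambda$, even for identical items, with an adaptively chosen order and unlimited computation. For monotone submodular valuations, this bound is attained with linearly many value queries whenever no seller is worth more than $1/16$ of the optimum. We then measure the benefit of further offers. For additive valuations in large markets, two offers per seller give ratio $2.4$, and the optimal deterministic ratio with $k$ offers per seller is $2+2^{-\Theta(k)}$.

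## 1. Introduction

A crowdsourcing platform that hires workers, or an advertiser that recruits influential users, has a fixed budget and does not know what each participant must be paid. Singer [12] formalized this task as the design of a *budget-feasible mechanism* (BFM). The buyer wants a valuable set of sellers, the sellers must have no reason to misreport their costs, and the payments must fit within the budget.

Clock auctions [11] are an attractive way to do this, because a seller only has to accept or decline a falling sequence of prices. However, a worker may be unwilling to answer many such questions. Han, Zhang and Cui [9] therefore introduced *pricing complexity*, the largest number of prices that an auction shows to one seller. They proved that one price is enough for a constant ratio. This paper asks what that simplicity costs, and how quickly the cost falls when more prices are allowed.

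### 1.1. Main results of earlier work

**BFMs for monotone submodular valuations:** Balkanski et al. [2] gave a deterministic clock auction with ratio 4.75 and logarithmic pricing complexity. The single-offer auctions of [9] have ratios 4.45 (deterministic) and 4.08 (randomized). Han and Lu [8] improved both to 3.796, again with one offer per seller when costs are known not to exceed the budget. In large markets, sealed bids allow ratio 2.58 [10]. Posted-price mechanisms, which must hire every seller who accepts, achieve a constant ratio with randomization and random arrivals [4].

**BFMs for additive valuations:** Gravin et al. [7] obtained ratio 3 deterministically and ratio 2 with randomization. Both mechanisms can be run as clock auctions, as noted in [2]. Anari et al. [1] obtained $e/(e-1)$ with sealed bids in large markets.

**Lower bounds:** Chen et al. [5] proved lower bounds of $1+\sqrt2$ for deterministic BFMs and 2 for randomized BFMs. To our knowledge, nothing stronger has been published for single-offer auctions with submodular valuations. The bound of 3.784 in [9] concerns the parameter choices of one mechanism. Its proof [9, Lemma 12] uses the expression $(1+\beta)/(1-e^{-\beta})$ for $\beta\in(0,1)$, and that example is our starting point.

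**Online selection with free disposal:** The constant $\lambda$ also appears in the work of Chan et al. [3] on online submodular maximization under a large cardinality constraint. They show that it is the optimal ratio among deterministic algorithms that make only strictly improving swaps. Our adversary uses a threshold of the same form as their acceptance rule. Their lower bound does not imply ours: their model has no prices, the order is imposed on the algorithm, and additive objectives can be optimized exactly.

### 1.2. Open issues and our contributions

These results leave open whether a single offer is any weaker than an unrestricted clock auction, or even than a sealed bid. We show that it is, and quantify the difference. All the statements below concern deterministic auctions.

- **A lower bound for all single-offer auctions.** No such auction has a ratio below $\lambda\approx3.146$, even for $f(X)=|X|$. The bound survives if $o(n)$ of the $n$ sellers may be re-priced arbitrarily often. Since $\lambda>3$, single-offer auctions are strictly weaker than general clock auctions for additive valuations [2,7].
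- **A matching upper bound.** With new parameters, the pricing rule of [9] has ratio $\lambda$ for monotone submodular valuations whenever the optimum is at least 16 times the largest value of one seller. On these instances no other single-offer rule does better. Without this condition, the optimal ratio lies between $\lambda$ and the 3.796 of [8], and we do not determine it.
- **The value of additional offers.** Let $R_k$ be the optimal large-market ratio for additive valuations with pricing complexity $k$. Then $R_1=\lambda$, $R_2\le2.4$, and for all $k\ge2$,
$$2+\frac{2^{-k}}{40k}\ \le\ R_k\ \le\ 2+6\cdot2^{-k/2}.$$

Section 2 defines the model. Section 3 treats one offer, Section 4 treats $k$ offers, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Preliminaries

There is a set $\mathcal N$ of $n$ sellers and a public, non-negative, monotone submodular function $f$ on $2^{\mathcal N}$. Write $f(u\mid X)=f(X\cup\{u\})-f(X)$ and $\nu=\max_u f(u)$, and assume $\nu>0$. We normalize the budget to 1. As in [9], each seller has a private cost $c(u)\in[0,1]$. Let $O$ maximize $f(O)$ subject to $c(O)\le1$, and put $\mathrm{OPT}=f(O)$. The case $f(X)=|X|$ is called *identical items*.

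In a deterministic clock auction, every seller starts out active with a standing price of 1. At each step the auction uses $f$ and the previous answers to choose an active seller and a non-negative price no higher than that seller's standing price. The seller accepts exactly when the price is at least its cost, and the price then becomes its standing price $p(u)$. Otherwise the seller leaves for good. Simultaneous offers can be simulated one at a time.

A set $X$ of active sellers is *affordable* if $p(X)=\sum_{u\in X}p(u)\le1$. After finitely many steps, the auction hires an affordable set $S$ at its standing prices. Such auctions are individually rational and obviously strategyproof [11]. The auction has ratio $R$ on a class of instances if $\mathrm{OPT}\le Rf(S)$ throughout the class. It has pricing complexity $k$ if no seller ever receives more than $k$ offers.

We define $R_k$ as the infimum of all $R$ for which some deterministic auction of pricing complexity $k$ guarantees
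$$\mathrm{OPT}\le Rf(S)+C\nu$$
on all additive instances, with a constant $C$ independent of the instance. The last term is negligible in a *large market*, where $\nu/\mathrm{OPT}\to0$.

Finally, $3.146<\lambda<3.147$, and
$$\lambda(1-e^{-b})\le1+b\qquad\text{for all real }b.\tag{1}$$
Indeed, the right side minus the left side is convex in $b$. Its minimum, at $b=\ln\lambda$, is $2+\ln\lambda-\lambda=0$. We write $x^+=\max\{x,0\}$.

## 3. Single-offer BFMs for monotone submodular valuations

Algorithm 1 uses the pricing rule and the suffix selection of [9]. We change the parameters and give the most valuable seller no special treatment.

> **Algorithm 1: OneOffer$(\alpha,\beta)$**
> 1. Let $A$ be an empty list.
> 2. For each $u\in\mathcal N$, in any order, offer $p(u)=\dfrac{f(u\mid A)}{\beta f(A)+\alpha\nu}$. Append $u$ to $A$ if it accepts.
> 3. Return the longest affordable suffix $S$ of $A$.

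The denominator in Line 2 is the *rate* of the offer, that is, the value demanded per unit of money. Below, $A$ is the final list and $\rho=\beta f(A)+\alpha\nu$ is the final rate. For $u\in A$, let $w(u)\le\nu$ be its marginal value when it was appended. Submodularity gives $f(X)\ge w(X)$ for all $X\subseteq A$.

### 3.1. Performance analysis of OneOffer

Part (a) of the next lemma is Lemma 2 of [9]. Part (b) accounts for the growth of the rate inside the winning suffix. A similar logarithmic estimate is used in [8].

**Lemma 1.** *Let $\alpha\ge1$ and $0<\beta<2$.*

*(a) Every rejecting seller $u$ satisfies $f(u\mid A)\le\rho\,c(u)$, and $\mathrm{OPT}\le f(A)+\rho$.*

*(b) Every unaffordable suffix $H$ of $A$ satisfies $w(H)>(1-e^{-\beta})(\rho/\beta-\nu/2)$.*

**Theorem 1.** *For monotone submodular $f$, OneOffer$(5,\lambda-2)$ makes one offer per seller, uses $\mathcal O(n)$ value queries, and satisfies*
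$$\mathrm{OPT}\le\lambda\max\{f(S),5\nu\}.$$
*In particular, it has ratio $\lambda$ on instances with $\mathrm{OPT}\ge16\nu$.*

**Proof.** Scale $f$ so that $\nu=1$. Lemma 1(a) gives $\mathrm{OPT}\le(\lambda-1)f(A)+5$, which suffices if $S=A$.

Otherwise, $S$ is an unaffordable suffix with one seller removed. Since $\beta=\lambda-2=\ln\lambda$, Lemma 1(b) gives
$$\lambda f(S)\ge(\lambda-1)\Big(f(A)+\frac5\beta-\frac12\Big)-\lambda=(\lambda-1)f(A)+5+\Big(\frac5\beta-\frac{3\lambda-1}2\Big).$$
The last bracket exceeds $4.35-4.23>0$, so $\lambda f(S)\ge\mathrm{OPT}$. The final claim follows from $5\lambda<16$. □

### 3.2. Lower bound

To see where $\lambda$ comes from, consider identical items and an auction that offers about $1/(bt)$ after $t$ acceptances. It can afford about $(1-e^{-b})t$ of the accepting sellers. If those sellers cost nothing and the remaining ones narrowly reject, the optimum is about $(1+b)t$. By (1), the ratio is at least $\lambda$.

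A general auction need not follow such a schedule. For example, it may try low prices and retreat when they are rejected. We therefore use an adversary whose threshold depends on what the auction has secured so far.

We prove a robust form of the bound. Fix $R\in(1,\lambda)$ and a public cap $\delta\in(0,1]$ on the costs. Call an offer *informative* if it is below $\delta$. Suppose that, in every run, at most $q$ sellers receive more than one informative offer. Let $h\ge q+1/\delta$ be an integer.

A seller is *fresh* until the adversary fixes its cost, after which it answers according to that cost. Fresh sellers accept all uninformative offers. To *plant* a seller is to give it cost 0 when it receives its first informative offer, which we call its *entry price*. To *close* is to give cost $\delta$ to all fresh sellers and let the auction finish.

The adversary works in stages $i=0,1,\dots$. At the start of stage $i$, exactly $ih$ sellers have been planted. Let $m_ih$ be the largest number of them whose entry prices sum to at most 1, and put
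$$d_i=R(m_i+2)-i+1,\qquad N_i=\lfloor hd_i\rfloor.$$

> **Stage $i$ of the adversary**
> 1. If $d_i<1$, close.
> 2. When a fresh seller receives an informative offer $p$, plant it if $p\ge1/N_i$. Otherwise give it cost $1/N_i$, so that it rejects.
> 3. Once $h$ sellers have been planted in this stage, start stage $i+1$.
> 4. If $N_i$ sellers reject in this stage before that happens, close.
> 5. If the auction ends during this stage, give cost $1/N_i$ to further fresh sellers until this stage has $N_i$ sellers of that cost. Then close.

When $d_i\ge1$, we have $1/N_i\le1/h\le\delta$. Thus all costs lie in $[0,\delta]$, and every answer agrees with the final costs. The interaction is therefore the run of the deterministic auction on a fixed instance. We check in Theorem 2 that Line 5 has enough fresh sellers.

**Lemma 2.** *If the adversary closes, then $\mathrm{OPT}>Rf(S)$ and $\mathrm{OPT}\ge h$.*

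**Proof.** Suppose it closes in stage $i$. At most $1/\delta$ winners received no informative offer, and at most $q$ received several. Every other winner is planted and is paid its entry price. At most $m_ih$ of these come from earlier stages, and at most $h$ from stage $i$. Hence $f(S)\le(m_i+2)h$.

If $d_i<1$, then $\mathrm{OPT}\ge ih>R(m_i+2)h$. Otherwise the optimum can take all planted sellers and $N_i$ sellers of cost $1/N_i$, so
$$\mathrm{OPT}\ge ih+N_i>ih+h(d_i-1)=R(m_i+2)h.\qquad\square$$

The key point is that the auction cannot postpone closing indefinitely.

**Lemma 3.** *There is an integer $I$, depending only on $R$, such that the adversary closes no later than stage $I$.*

Combining Lemmas 2 and 3 gives the lower bound.

**Theorem 2.** *For every $R\in(1,\lambda)$ there is $\gamma>0$ with the following property. Suppose $q+1/\delta\le\lfloor\gamma n\rfloor$. Consider a deterministic clock auction for $n$ identical items in which, in every run, at most $q$ sellers receive more than one offer below $\delta$. Then some cost vector in $[0,\delta]^n$ gives*
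$$\mathrm{OPT}>Rf(S)\qquad\text{and}\qquad\mathrm{OPT}\ge\lfloor\gamma n\rfloor.$$

**Proof.** Put $\gamma=1/((I+1)(3I+9))$ and $h=\lfloor\gamma n\rfloor$. Since $m_i\le i$, stage $i$ needs at most $h(3i+9)$ fresh sellers. So $n$ sellers suffice for stages $0,\dots,I$, and Lemmas 2 and 3 apply. □

Taking $q=0$ and $\delta=1$, and using Theorem 1, we obtain:

**Corollary 1.** *For every fixed $D\ge16$, the optimal ratio of deterministic single-offer clock auctions on instances with $\mathrm{OPT}\ge D\nu$ is exactly $\lambda$. This holds for identical items, for additive valuations, and for monotone submodular valuations. Moreover, $R_1=\lambda$.*

For the last statement, note that $\mathrm{OPT}$ grows with $n$ in Theorem 2, so no additive term $C\nu$ can compensate for a ratio below $\lambda$.

**Remark.** Theorem 2 permits screening all sellers at the full budget, as in [8], and the additional price query of [9]. It also applies to mechanisms that toss coins only when $\mathrm{OPT}=\mathcal O(\nu)$, such as TripleEagleRan. To see this, fix the coins and observe that the resulting hard instance never reaches them. The theorem does not cover auctions that randomize their prices or their order in large markets.

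## 4. BFMs with several offers for additive valuations

In this section $f$ is additive, and sellers of value zero are discarded. The *rate* of an active seller is $f(u)/p(u)$.

The adversary of Section 3.2 profits from sellers who accept, are not hired, and turn out to be free. A further offer to such a seller either makes it cheaper for the auction or shows that it is costly for the optimum as well.

### 4.1. Two offers

Run Lines 1–2 of OneOffer$(1,5/7)$. Then go through $A$ in order, offering each seller $u$ the price $f(u)/\rho$, and stop as soon as the whole active set is affordable. Return a maximal affordable set of active sellers.

**Theorem 3.** *For additive valuations, this auction has pricing complexity 2 and satisfies $\mathrm{OPT}\le2.4f(S)+5\nu$.*

### 4.2. Exponential convergence with k offers

Re-pricing faces a dilemma. Small price cuts make little progress if everyone accepts. Large cuts discard good sellers if everyone rejects.

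Algorithm 2 resolves this by letting each acceptance pay for one rejection at a slightly higher rate. The rate climbs after acceptances and retreats after rejections, as in the up-and-down method of statistics [6]. Whatever the optimum gains from cheap rejecting sellers, the auction has essentially gained already from cheap accepting ones.

Let $k\ge2$, and set
$$\varepsilon=2^{(1-k)/2},\qquad r=1+\varepsilon,\qquad\beta=\varepsilon/r,\qquad L=\lceil\log_r(1/\beta)\rceil.$$
At any time, order the active sellers by non-increasing rate, breaking ties in a fixed way. Let $H$ be the shortest unaffordable prefix, and let $\mu$ be the rate of its last seller. Both are updated after every offer.

> **Algorithm 2: Staircase$(k)$**
> 1. Run Lines 1–2 of OneOffer$(1,\beta)$. If $A$ is affordable, return it.
> 2. Define levels $\rho_\ell=\rho r^\ell$ for $0\le\ell\le L$. Open accounts $a_{j,\ell}=0$ for $2\le j\le k$ and $1\le\ell\le L$.
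> 3. While some active $u\notin H$ has received fewer than $k$ offers:
>    - Let the next offer to $u$ be its $j$-th. Let $\ell_0$ be the least level with $\rho_{\ell_0}>\mu$.
>    - Let $\ell$ be the largest level above $\ell_0$ with $a_{j,\ell}\ge\nu$. If there is none, let $\ell=\ell_0$.
>    - Offer $u$ the price $f(u)/\rho_\ell$.
>    - If $u$ accepts, deposit $f(u)$ in $a_{j,\min\{\ell+1,L\}}$.
>    - If $u$ rejects and $\ell>\ell_0$, withdraw $f(u)$ from $a_{j,\ell}$.
> 4. Return $H$ without its last seller.

An iteration does not touch the current $H$. Hence the active set stays unaffordable and $\mu$ never decreases. Since $p(H)>1$,
$$\mu<f(H)\le f(A)<\rho/\beta\le\rho_L,\tag{2}$$
so $\ell_0$ exists. A seller outside $H$ has rate at most $\mu$, so its new price is lower than its old one. Balances never become negative. The algorithm is thus a valid clock auction of pricing complexity $k$.

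The next two lemmas refer to the final $H$ and $\mu$, in a run that reaches Line 4. The first holds because the value still subject to re-pricing roughly halves with each offer. The second charges rejections to deposits.

**Lemma 4.** *The active sellers outside $H$ have total value at most $\varepsilon r^2\mu+2L\nu$.*

**Lemma 5.** *The sellers of $O$ who rejected an offer have total value at most $f(H)+\varepsilon\mu+\varepsilon\nu$.*

**Theorem 4.** *For additive valuations and $k\ge2$, Staircase$(k)$ satisfies*
$$\mathrm{OPT}\le(2+6\cdot2^{-k/2})f(S)+(2L+6)\nu.$$

**Proof.** If Line 1 returns $A$, use Lemma 1(a). Otherwise, split $O$ into its members in $H$, its other active members, and its rejecting members. Lemmas 4 and 5, inequality (2), and $r^2<3$ give
$$\mathrm{OPT}\le(2+4\varepsilon)f(H)+(2L+1)\nu.$$
Now use $f(H)\le f(S)+\nu$ and $4\varepsilon<6\cdot2^{-k/2}\le3$. □

### 4.3. Lower bound

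The convergence cannot be faster than exponential.

**Theorem 5.** *Fix $k\ge1$ and $C\ge0$. For all sufficiently large $n$, every deterministic clock auction of pricing complexity $k$ for $n$ identical items has an instance with*
$$\mathrm{OPT}>\Big(2+\frac{2^{-k}}{40k}\Big)f(S)+C.$$

The adversary rejects slightly more than half of the offers at every price level. If prices fall quickly, the surplus of cheap rejecting sellers pushes the ratio above the target. If prices fall slowly, the auction must collect many acceptances for each seller it can afford. Roughly a $2^{-k}$ fraction of the accepting sellers then survive to the end, and all survivors can be given cost zero. Appendix F gives the proof.

## 5. Conclusion

For monotone submodular valuations with $\mathrm{OPT}\ge16\nu$, the optimal ratio of deterministic single-offer auctions is exactly $\lambda$, and the TripleEagle pricing rule attains it. For additive valuations in large markets, further offers bring the optimal deterministic ratio down to 2 at an exponential rate. Three questions remain open: the exact single-offer ratio when one seller can be a large part of the optimum, the exact exponent in $R_k-2$, and the corresponding trade-off for submodular valuations.

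## Appendix A. Proof of Lemma 1

(a) Suppose $u$ rejected when the list was $A'$. Then $c(u)>f(u\mid A')/(\beta f(A')+\alpha\nu)\ge f(u\mid A)/\rho$. Therefore
$$f(O)\le f(A)+\sum_{u\in O\setminus A}f(u\mid A)\le f(A)+\rho.$$

(b) Let $H=(u_1,\dots,u_m)$. Let $r_{i-1}$ be the rate offered to $u_i$, and put $r_m=\rho$. Then $r_i=r_{i-1}+\beta w(u_i)$. Put $s_i=r_i-\beta\nu/2>0$. Since $w(u_i)\le\nu$, we have $(s_{i-1}+s_i)/2\le r_{i-1}$. The inequality $\ln(y/x)\ge2(y-x)/(x+y)$, valid for $y\ge x>0$, gives
$$\beta p(u_i)=\frac{s_i-s_{i-1}}{r_{i-1}}\le\ln\frac{s_i}{s_{i-1}}.$$
Summing and using $p(H)>1$ yields $s_0<e^{-\beta}s_m$. Hence $\beta w(H)=s_m-s_0>(1-e^{-\beta})(\rho-\beta\nu/2)$. □

## Appendix B. Proof of Lemma 3

Let $\eta=1-R/\lambda>0$. Say that $P(b,J)$ holds if $d_i\le bi$ for every stage $i\ge J$ that is reached. Since $m_i\le i$, we have $d_i\le2.15i+7.3$, so $P(3,9)$ holds. We claim that, for $b>0$ and integer $J\ge9$,
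$$P(b,J)\ \Longrightarrow\ P\big(b-\eta/2,\ \lceil8J/\eta\rceil\big).\tag{B.1}$$

Suppose stage $i\ge J$ is reached. Take a set of planted sellers that attains $m_i$, and let it contain $x_jh$ sellers from stage $j<i$. Entry prices in stage $j$ are at least $1/(hd_j)$. Therefore
$$0\le x_j\le1,\qquad\sum_{j<i}x_j=m_i,\qquad\sum_{j<i}x_j/d_j\le1.$$
By $P(b,J)$, the last inequality gives $\sum_{J\le j<i}x_j/j\le b$.

Put $y=ie^{-b}$. We have $x_j\le x_jy/j+(1-y/j)^+$, and $(1-y/x)^+$ is non-decreasing in $x>0$. Hence
$$m_i\le J+by+\int_y^i\Big(1-\frac yx\Big)dx=J+(1-e^{-b})i.$$
By (1), $R(1-e^{-b})\le(1-\eta)(1+b)\le1+b-\eta$. It follows that
$$d_i\le(b-\eta)i+R(J+2)+1\le(b-\eta)i+4J,$$
which proves (B.1).

Starting from $P(3,9)$, at most $\lceil6/\eta\rceil$ applications of (B.1) give $P(b,I)$ with $b\le0$, where $I$ depends only on $R$. If stage $I$ is reached, then $d_I\le0$ and the adversary closes. □

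## Appendix C. Proof of Theorem 3

Here $\beta=5/7$. Every offer has rate at most $\rho$, so the rejecting members of $O$ have total value at most $\rho$. There are three cases.

1. *The list $A$ is affordable after the first pass.* Then $S=A$ and $\mathrm{OPT}\le(1+\beta)f(S)+\nu$.

2. *The active set never becomes affordable.* All its members end with rate $\rho$, so maximality gives $f(S)\ge\rho-\nu$. Also $\mathrm{OPT}\le f(A)+\rho\le(1/\beta+1)\rho=2.4\rho$.

3. *The active set becomes affordable during the second pass.* Then $\mathrm{OPT}\le f(S)+\rho$. Let $X$ be the active set just before the last offer. It is unaffordable at that time, and $f(S)\ge f(X)-\nu$. It consists of a suffix $T$ of $A$ at the original prices and a set $Y$ at rate $\rho$.

   Let $H$ be the shortest suffix of $A$ with $f(H)\ge f(X)$. Then $T\subseteq H$ and $f(H)\le f(X)+\nu$. The set $H\setminus T$ has value at least $f(Y)$ and original rates at most $\rho$. So $H$ is unaffordable at the original prices, and Lemma 1(b) gives
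   $$f(S)\ge f(H)-2\nu\ge(1-e^{-\beta})\rho/\beta-3\nu.$$
   Since $1-e^{-5/7}>0.5104>25/49$, we get $\rho\le1.4(f(S)+3\nu)$.

The claimed bound holds in each case. □

## Appendix D. Proof of Lemma 4

Scale $f$ so that $\nu=1$. Let $H_0$ and $\mu_0$ be the values of $H$ and $\mu$ after the first pass. Rates increase along $A$, so $H_0$ is a suffix of $A$ and $\rho=\mu_0+\beta f(H_0)$. Removing one seller makes $H_0$ affordable, so $f(H_0)\le\rho+1$. Using $1-\beta=1/r$ and $\mu_0\le\mu$, we obtain
$$\rho\le r\mu+\varepsilon,\qquad f(A)=\frac{\rho-1}\beta\le\frac{r^2\mu}\varepsilon.\tag{D.1}$$

Put $X_1=f(A)$. For $j\ge2$, let $X_j$ be the total value of the sellers who accept their $j$-th offer at a level below $L$. Let $Y_j$ be the total value of those who reject their $j$-th offer. By (2), a seller who accepts at level $L$ stays in $H$ and receives no further offer. Hence
$$X_j+Y_j\le X_{j-1}.\tag{D.2}$$

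Fix $j\ge2$ and $\ell<L$. A $j$-th offer is made at level $\ell$ only when $a_{j,\ell+1}<1$. Just after the last acceptance of such an offer, this balance is below 2. So the total value of these acceptances is at most 2 plus the total withdrawn from $a_{j,\ell+1}$. Summing over $\ell<L$ gives $X_j\le Y_j+2L$.

With (D.2), this yields $X_j\le X_{j-1}/2+L$. By (D.1) and $2^{1-k}=\varepsilon^2$,
$$X_k\le2^{1-k}f(A)+2L\le\varepsilon r^2\mu+2L.$$
At termination, every active seller outside $H$ has accepted a $k$-th offer at a level below $L$, so it is counted in $X_k$. □

## Appendix E. Proof of Lemma 5

Again let $\nu=1$, and put $\Lambda=r\mu+\varepsilon$. By (D.1), all first-pass offers have rate at most $\rho\le\Lambda$. An offer made at the current level $\ell_0$ has rate at most $\max\{\rho,r\mu\}\le\Lambda$. So every rejection at a rate above $\Lambda$ causes a withdrawal.

A seller $u$ who rejects at rate $d$ has $c(u)>f(u)/d$, and hence
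$$f(u)\le\Lambda c(u)+f(u)(1-\Lambda/d)^+.$$
Let $D_\ell$ be the total deposited in the accounts of level $\ell$. Withdrawals never exceed deposits, and $c(O)\le1$. The rejecting members of $O$ therefore have value at most
$$\Lambda+\sum_{\ell:\,\rho_\ell>\Lambda}D_\ell\,(1-\Lambda/\rho_\ell).\tag{E.1}$$

Consider a deposit counted in this sum, made by seller $u$ at an account of level $\ell$. This seller accepted a rate $d\ge\rho_\ell/r>\mu$. The final $\mu$ bounds all its earlier values, so $u$ stays in $H$ from then on and receives no further offer. In particular, it makes only one such deposit. Its contribution to the sum is
$$f(u)(1-\Lambda/\rho_\ell)\le f(u)(1-\mu/d)=f(u)-\mu p(u).$$
The right side is non-negative for every member of $H$. Since $p(H)>1$, the quantity (E.1) is at most
$$\Lambda+f(H)-\mu p(H)\le f(H)+\varepsilon\mu+\varepsilon.\qquad\square$$

## Appendix F. Proof of Theorem 5

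In this appendix, put
$$\varepsilon=\frac{2^{-k}}{40k},\qquad\kappa=1+\frac1k,\qquad\sigma=2k\varepsilon,\qquad C'=k(C+3).$$
An offer equal to the standing price is always accepted and changes nothing, so we ignore such offers.

**Rounding.** Take the grid $1,(1+\varepsilon/4)^{-1},(1+\varepsilon/4)^{-2},\dots$, ending at the first value that is at most $\varepsilon/(4n)$. It has $\Gamma=\mathcal O_k(\log n)$ points. For $p\in[0,1)$, let $\hat p$ be the smallest grid point above $p$. Then $\hat p\le(1+\varepsilon/4)p+\varepsilon/(4n)$. A seller's $j$-th offer, at price $p$, belongs to the *class* $(j,\hat p)$.

Let $p_1,p_2,\dots$ be all accepted offers in time order, including those later superseded. Define
$$G_t(z)=\max\Big\{\sum_{i\le t}x_i:\ 0\le x_i\le1,\ \sum_{i\le t}x_i\hat p_i\le z\Big\},\qquad M_t=G_t(1).$$
Each $G_t$ is concave with $G_t(0)=0$. Also $M_t$ is non-decreasing and $M_t\le t$.

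Let $T$ be the total number of acceptances in the run. At most one winner is paid the initial price 1. The rounded prices of the other winners sum to at most $1+\varepsilon/2$. By concavity,
$$f(S)\le(1+\varepsilon/2)M_T+1.\tag{F.1}$$

**The adversary.** If a class has had $a$ acceptances so far, its next offer is accepted exactly when the class has had at least $\kappa(a+1)$ rejections. Under this rule, a class with $a$ acceptances has between $\kappa a$ and $\kappa a+3$ rejections. There is one exception. If, after the $t$-th acceptance,
$$2G_t(1/2)>(1+\sigma)M_t+C',\tag{F.2}$$
then all later offers are rejected.

A seller who rejects $p$ is given as its cost the minimum of $\hat p$ and its previous standing price. Sellers who never reject are given cost 0. These costs lie in $[0,1]$ and agree with every answer.

**Case 1: (F.2) occurs.** It then occurs at $t=T$. Take an optimal solution for $G_T(1/\kappa)$ and multiply its mass in each class by $\kappa$. Each class has enough rejecting sellers to carry this mass, and their costs are at most the rounded price of the class. Thus the cheapest $\lfloor\kappa G_T(1/\kappa)\rfloor$ rejecting sellers have total cost at most 1.

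Concavity between $1/2$ and 1, followed by (F.2), gives
$$\kappa G_T(1/\kappa)\ge M_T+\frac{2G_T(1/2)-M_T}k>(1+2\varepsilon)M_T+C+3.$$
All winners have cost 0 and can be added to this set. By (F.1),
$$\mathrm{OPT}>f(S)+(1+2\varepsilon)M_T+C+2\ge(2+\varepsilon)f(S)+C.$$

**Case 2: (F.2) never occurs.** We first show that $M_t$ grows slowly. If $0\le t-s\le M_t/2$, then
$$M_t\le G_s(1/2)+G_t(1/2).\tag{F.3}$$
To see this, take an optimal solution for $M_t$ and consider its part on the first $s$ offers. If this part costs at most $1/2$, its mass is at most $G_s(1/2)$, and the remaining mass is at most $t-s\le M_t/2\le G_t(1/2)$. Otherwise, split off a portion of this part that costs exactly $1/2$. The rest of the solution costs at most $1/2$, and (F.3) follows again.

Since (F.2) fails at both $s$ and $t$, inequality (F.3) gives $M_t-M_s\le2\sigma M_t+2C'$. Let $K=4C'/\sigma+10$. If $M_t\ge K$, take $s=t-\lfloor M_t/2\rfloor$ to get
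$$M_t-M_s\le5\sigma(M_t/2-1)\le5\sigma(t-s).$$
Induction on $t$ now yields
$$M_T\le K+5\sigma T=K+10k\varepsilon T.\tag{F.4}$$

Next we count the sellers of cost zero. Let $n_j$ be the number of sellers who accept at least $j$ offers, so $n_0=n$. Let $z_j$ be the number who accept exactly $j$ offers and never reject. Put $Z=\sum_jz_j$, so that $Z\le\mathrm{OPT}$, and let $b=1+\kappa\ge2$.

There are $n_j-z_j$ offers with index $j+1$, spread over at most $\Gamma$ classes. Hence $n_j-z_j\le bn_{j+1}+3\Gamma$ for $j<k$, and so
$$n_j+3\Gamma\le z_j+b\,(n_{j+1}+3\Gamma).$$
The bound on pricing complexity gives $n_k=z_k$. It follows that $n_j\le b^{k-j}(Z+3\Gamma)$ for all $j$. Therefore
$$n\le b^k(Z+3\Gamma),\qquad T=\sum_{j=1}^kn_j\le b^k(Z+3\Gamma).\tag{F.5}$$

Since $b^k\le\sqrt e\,2^k$, (F.4) and (F.5) give $M_T\le K+0.42(Z+3\Gamma)$. Using (F.1) and $\varepsilon\le1/80$, we obtain
$$(2+\varepsilon)f(S)+C\le0.9Z+\mathcal O_{k,C}(\log n).$$
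By (F.5), $Z\ge n/b^k-3\Gamma$. For large $n$, the right side above is therefore less than $Z\le\mathrm{OPT}$. □

## References

[1] N. Anari, G. Goel, A. Nikzad, Mechanism design for crowdsourcing: an optimal 1−1/e competitive budget-feasible mechanism for large markets, in: FOCS, 2014, pp. 266–275.

[2] E. Balkanski, P. Garimidi, V. Gkatzelis, D. Schoepflin, X. Tan, Deterministic budget-feasible clock auctions, in: SODA, 2022, pp. 2940–2963; arXiv:2107.09239.

[3] T.-H.H. Chan, Z. Huang, S.H.-C. Jiang, N. Kang, Z.G. Tang, Online submodular maximization with free disposal: randomization beats 1/4 for partition matroids, in: SODA, 2017; arXiv:1610.07770.

[4] A. Charalampopoulos, D. Fotakis, P. Patsilinakos, T. Tolias, A competitive posted-price mechanism for online budget-feasible auctions, arXiv:2502.18265, 2025.

[5] N. Chen, N. Gravin, P. Lu, On the approximability of budget feasible mechanisms, in: SODA, 2011, pp. 685–699.

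[6] W.J. Dixon, A.M. Mood, A method for obtaining and analyzing sensitivity data, J. Am. Stat. Assoc. 43 (1948) 109–126.

[7] N. Gravin, Y. Jin, P. Lu, C. Zhang, Optimal budget-feasible mechanisms for additive valuations, ACM Trans. Econ. Comput. 8 (2020) 21:1–21:15.

[8] K. Han, P. Lu, Improved budget-feasible mechanisms for submodular valuations: beating 4 deterministically in linear time, arXiv:2612.47310, 2026.

[9] K. Han, H. Zhang, S. Cui, Efficient and effective budget-feasible mechanisms for submodular valuations, Artif. Intell. 345 (2025) 104348.

[10] P. Jalaly, É. Tardos, Simple and efficient budget feasible mechanisms for monotone submodular valuations, ACM Trans. Econ. Comput. 9 (2021) 1–20.

[11] P. Milgrom, I. Segal, Clock auctions and radio spectrum reallocation, J. Polit. Econ. 128 (2020) 1–31.

[12] Y. Singer, Budget feasible mechanisms, in: FOCS, 2010, pp. 765–774.
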